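\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Deformation Stability of DCFNet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convolutional network whose filters are expanded in Fourier-Bessel bases (DCFNet) is stable under deformations of its input, provided that the expansion coefficients are suitably bounded. This theorem of Qiu, Cheng, Calderbank and Sapiro was obtained by applying Schur's test to several deformed integral kernels. In this paper, we prove it without those kernels. We undo the deformation continuously and follow one derivative through the network. This derivative vanishes at the input, is not increased by the nonlinearity, and passes through a convolution with one integration by parts. The proof is self-contained, needs no additional hypothesis, and gives smaller constants.
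\end{abstract}

\section{Introduction}\label{sec:1}

The features computed by a Convolutional Neural Network (CNN) should change little when the input image is slightly warped. Continuity of the network in $L^2$ does not explain this, because an arbitrarily small warp can move an oscillatory image far in $L^2$. Some regularity of the filters has to be used.

In the Decomposed Convolutional Filters network (DCFNet) of Qiu, Cheng, Calderbank and Sapiro \cite{dcf}, the regularity comes from expanding the filters in Fourier-Bessel (FB) bases. Their main theorem \cite[Theorem 3.8]{dcf} states that, under a bound on the coefficients, the output of the $L$-th layer satisfies
\begin{equation}\label{eq:original}
\|x^{(L)}[x]-x^{(L)}[D_\tau x]\|
\le \big(8L|\nabla\tau|_\infty+2\cdot2^{-j_L}|\tau|_\infty\big)\|x\|
\end{equation}
whenever $|\nabla\tau|_\infty<\frac15$. Here $D_\tau x(u)=x(u-\tau(u))$, and $2^{j_L}$ is the radius of the last filters. The hard part of their proof is to compare a convolution with its warped version, which is no longer a convolution.

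This paper avoids that comparison. We join $D_\tau x$ to $x$ by moving every point of the image along a straight segment, and we differentiate the features along the motion. Every error term is then dominated pointwise by an \emph{ordinary convolution}, so Young's inequality controls it. A single recursion gives both the stability of a general CNN and its approximate commutation with $D_\tau$ (Proposition \ref{prop:cnn}). For FB bases we obtain \eqref{eq:original} and its companion \cite[Theorem 3.7]{dcf}, each improved by a factor $2^{1-L}$ (Theorem \ref{thm:main}).

Section \ref{sec:1-1} credits the ingredients, and the last section lists the steps that are no longer needed. The proofs are in Appendix \ref{app}. They use textbook calculus and integration theory, and assume no result from the cited papers.

\subsection{Related works}\label{sec:1-1}

{\bf Stability by kernel estimates}.
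Mallat \cite{mallat} proved the stability of the scattering transform by commuting the deformation past the layers and estimating the resulting integral operators. Bietti and Mairal \cite{bm} followed this plan, with Schur's test, for convolutional kernel networks. The closest work to ours is \cite{dcf}, which applies the plan to learned filters. Its bound was later carried over to networks equivariant to rotation \cite{rot}, to scaling \cite{sc}, and to both \cite{rst}. Kernel splitting followed by Schur's test is still in use, e.g., in \cite[Lemma 4.9]{chung}. From \cite{dcf} we keep the model and its filter constants, together with three easy steps: the summation over channels, the subtraction of the response to zero input, and Green's identity for FB expansions.

\medskip\noindent
{\bf Transport and infinitesimal deformations}.
Our integration by parts is the classical one behind Friedrichs' commutator lemma \cite{friedrichs}. DiPerna and Lions \cite{dl} combined it with the chain rule in their theory of transport equations, and we use the same pair of tools in each layer. Moving points along segments is borrowed from displacement interpolation \cite{mccann}. In deep learning, Gruver et al.\ \cite{lie} decompose a Lie derivative over layers in order to measure equivariance. For scattering networks, Getter and Trapasso \cite{gt} note the connection between deformation stability and commutators in transport problems, and Chung \cite{chung} splits the deformation error into a first-order commutator and a remainder. Our contribution is to show that the first-order estimate alone, integrated along a suitable path, proves the whole DCFNet theorem. We know of no earlier proof of it by this route.

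\section{Networks with Decomposed Filters}\label{sec:2}

\subsection{Notations}

A signal with $M$ channels is a real function $x(u,\lambda)$ of $u\in\R^2$ and $\lambda\in\{1,\dots,M\}$, with norm
\[
\|x\|^2=\frac1{M|\Omega|}\sum_{\lambda}\int_{\R^2}|x(u,\lambda)|^2\,du .
\]
The constant $|\Omega|>0$ is the same in all layers and plays no role. An $M'\times M$ array of filters $G$ acts on signals with $M'$ channels by
\[
(G\star x)(u,\lambda)=\sum_{\lambda'}\int_{\R^2}G_{\lambda',\lambda}(v)\,x(u+v,\lambda')\,dv .
\]
Absolute values, gradients and $L^1$ norms of arrays are taken entry by entry. Thus $|v||\nabla G|$ is the array of functions $|v||\nabla G_{\lambda',\lambda}(v)|$, and $\|G\|_1$ is a matrix of numbers.

For an input $x$ with $\|x\|<\infty$, a CNN computes
\[
x^{(0)}[x]=x,\qquad
x^{(l)}[x]=\sigma\big(W^{(l)}\star x^{(l-1)}[x]+b^{(l)}\big),\quad 1\le l\le L .
\]
Layer $l$ has $M_l$ channels, the bias $b^{(l)}$ depends only on the channel, and $\sigma:\R\to\R$ acts pointwise. Each filter is compactly supported and square-integrable, with an integrable weak gradient on $\R^2$.

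\subsection{Fourier-Bessel expansion of the filters}

The real FB bases $\psi_k$ are the Dirichlet eigenfunctions of the unit disk, extended by zero. They satisfy $-\Delta\psi_k=\mu_k\psi_k$ inside the disk, vanish on its boundary, and are normalized by $\int\psi_k\psi_{k'}=\pi\delta_{k,k'}$. In a DCFNet with FB bases,
\begin{equation}\label{eq:dcf}
W^{(l)}_{\lambda',\lambda}(v)=2^{-2j_l}\sum_k\big(a^{(l)}_{\lambda',\lambda}\big)_k\,\psi_k(2^{-j_l}v),
\end{equation}
and a coefficient vector is measured by $\|a\|_{FB}=(\sum_k\mu_ka_k^2)^{1/2}$. The scales $j_l$ are arbitrary. A finite sum \eqref{eq:dcf} is Lipschitz with compact support, so it is a filter in the above sense. An infinite sum with $\|a\|_{FB}<\infty$ converges in $H^1(\R^2)$ and is allowed too.

\section{Analysis of Deformation Stability}\label{sec:3}

We treat a general CNN under conditions on its filters, and then check these conditions for FB expansions.

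\subsection{Stability of a general CNN}

Let $\tau:\R^2\to\R^2$ be $C^1$, and put $D_\tau x(u,\lambda)=x(u-\tau(u),\lambda)$. We take $\tau$ bounded wherever $|\tau|_\infty=\sup_u|\tau(u)|$ appears. The first two assumptions are those of \cite{dcf}:
\begin{itemize}
\item[] {\bf (A0)} $\eps:=|\nabla\tau|_\infty=\sup_u\|\nabla\tau(u)\|_{\rm op}<\frac15$.
\item[] {\bf (A1)} $|\sigma(s)-\sigma(s')|\le|s-s'|$ for all $s,s'\in\R$.
\end{itemize}
For a nonnegative $M'\times M$ matrix $g$, let
\[
N(g)=\max\Big\{\max_\lambda\sum_{\lambda'}g_{\lambda',\lambda},\ \
\frac{M'}{M}\max_{\lambda'}\sum_{\lambda}g_{\lambda',\lambda}\Big\}.
\]
This is the constant in Young's inequality with several channels.

\begin{lemma}\label{lem:young}
For any array $G$ of integrable functions, $\|G\star x\|\le N(\|G\|_1)\,\|x\|$.
\end{lemma}

We apply it to three arrays, whose constants are
\[
B_l=N\big(\|W^{(l)}\|_1\big),\qquad
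C_l=N\big(\||v||\nabla W^{(l)}|\|_1\big),\qquad
D_l=N\big(\|\nabla W^{(l)}\|_1\big).
\]
The corresponding assumption in \cite{dcf} is the case $q=1$ of
\begin{itemize}
\item[] {\bf (A2)} For some $q\in(0,1]$, every layer has $B_l\le q$ and $C_l\le1$.
\end{itemize}

We now set up the motion. For $0\le t\le1$, let $\rho_t(u)=u-t\tau(u)$. Since $t\tau$ is a contraction, $\rho_t$ is a bijection of the plane. The singular values of $\nabla\rho_t$ lie in $[\frac45,\frac65]$. Hence $\rho_t^{-1}(u)$ is $C^1$ in $(t,u)$ by the inverse function theorem, and a change of variables gives
\begin{equation}\label{eq:cov}
\tfrac45\|f\circ\rho_t\|\le\|f\|\le\tfrac65\|f\circ\rho_t\| .
\end{equation}
The derivative along the motion is
\[
\T=\partial_t-\xi_t\cdot\nabla,\qquad\text{where }\ \xi_t=\tau\circ\rho_t^{-1}.
\]
Clearly $|\xi_t|_\infty=|\tau|_\infty$. For any family of signals $f_t$ that is $C^1$ in $(t,u)$, the chain rule gives
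\begin{equation}\label{eq:chain}
\partial_t(f_t\circ\rho_t)=(\T f_t)\circ\rho_t,
\qquad\text{and also}\qquad
|\nabla\xi_t|_\infty\le\tfrac54\eps .
\end{equation}
The key estimate says that $\T$ nearly commutes with a convolution. The error depends on the variation of $\xi_t$ and not on its size.

\begin{lemma}\label{lem:parts}
Under (A0), for any array of filters $W$ and any $f_t$ that is $C^1$ in $(t,u)$, we have pointwise
\[
|\T(W\star f_t)|\le|W|\star|\T f_t|+\tfrac54\eps\,\big(|v||\nabla W|+2|W|\big)\star|f_t| .
\]
\end{lemma}

The inputs $x_t=(D_\tau x)\circ\rho_t^{-1}$ run from $D_\tau x$ to $x$, and $\T x_t=0$. Applying Lemma \ref{lem:parts} once per layer shows that $\T$ of the output is small. Integrating in $t$ at a moving point gives part (a) below, and integrating at a fixed point gives part (b).

\begin{proposition}\label{prop:cnn}
A CNN satisfying (A0), (A1), (A2) obeys, for every input $x$,
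\begin{align*}
\text{\rm(a)}&&\|D_\tau x^{(L)}[x]-x^{(L)}[D_\tau x]\|&\le q^{L-1}\,8L\eps\,\|x\|,\\
\text{\rm(b)}&&\|x^{(L)}[x]-x^{(L)}[D_\tau x]\|&\le q^{L-1}\big(6L\eps+\tfrac32D_L|\tau|_\infty\big)\|x\| .
\end{align*}
\end{proposition}

\subsection{Stability with Fourier-Bessel bases}

Let $A_l=\pi N(\|a^{(l)}\|_{FB})$, where $\|a^{(l)}\|_{FB}$ is the matrix with entries $\|a^{(l)}_{\lambda',\lambda}\|_{FB}$. The coefficient condition of \cite{dcf} is
\begin{itemize}
\item[] {\bf (A2')} Every layer has $A_l\le1$.
\end{itemize}
One chain of inequalities relates it to the filter constants.

\begin{lemma}\label{lem:fb}
The filters \eqref{eq:dcf} satisfy $2B_l\le C_l\le2^{j_l}D_l\le A_l$.
\end{lemma}

Together with Proposition \ref{prop:cnn}, this gives the main result.

\begin{theorem}\label{thm:main}
A DCFNet with FB bases satisfying (A0), (A1), (A2') obeys, for every input $x$ and every $L\ge1$,
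\begin{align*}
\|D_\tau x^{(L)}[x]-x^{(L)}[D_\tau x]\|&\le2^{1-L}\,8L|\nabla\tau|_\infty\|x\|,\\
\|x^{(L)}[x]-x^{(L)}[D_\tau x]\|&\le2^{1-L}\big(6L|\nabla\tau|_\infty+\tfrac32\,2^{-j_L}|\tau|_\infty\big)\|x\| .
\end{align*}
\end{theorem}

Since $2^{1-L}\le1$, the first bound implies Theorem 3.7 of \cite{dcf}. The second implies Theorem 3.8 of \cite{dcf}, which is \eqref{eq:original}.

\section{Conclusion and Discussion}\label{sec:4}

We have derived the stability of DCFNet from the chain rule, integration by parts and Young's inequality. In comparison, \cite{dcf} splits the one-layer commutator into a displacement kernel and a Jacobian kernel, and needs bounds on the row and column integrals of each (Lemma 3.2 there). It then telescopes over networks with the deformation inserted at different depths (Proposition 3.3 there), and needs a further kernel estimate to remove the deformation from the output (Proposition 3.4 there). Its appendix omits the details of the displacement kernel, of the planar case, and of that last estimate.

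None of these kernels occurs here. The commutator estimate becomes the identity \eqref{eq:parts}, and the passage from commutation to stability becomes $\partial_t=\T+\xi_t\cdot\nabla$. We never estimate the distance of a Jacobian determinant from $1$ in terms of $\eps$, since the crude bound \eqref{eq:cov} is enough.

The factor $2^{1-L}$ makes the bounds uniform in depth, but it should not be read as extra invariance. It appears because (A2') forces $B_l\le\frac12$, so that the centered features themselves decay. The simplification does not depend on this decay: the choice $q=1$ in Proposition \ref{prop:cnn} already gives \eqref{eq:original}. Like the original theorem, ours concerns the continuous model, in which pooling is represented by the growth of the filters.

\begin{thebibliography}{99}\small

\bibitem{bm} A. Bietti and J. Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. \emph{J. Mach. Learn. Res.} 20, 2019. arXiv:1706.03078.

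\bibitem{rot} X. Cheng, Q. Qiu, R. Calderbank and G. Sapiro. RotDCF: Decomposition of convolutional filters for rotation-equivariant deep networks. arXiv:1805.06846, 2018.

\bibitem{chung} D. Chung. Random dyadic shift scattering: scale-uniform deformation stability and phase-aligned Hilbert multipliers. arXiv:2611.33907, 2026.

\bibitem{dl} R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.} 98:511--547, 1989.

\bibitem{friedrichs} K. O. Friedrichs. The identity of weak and strong extensions of differential operators. \emph{Trans. Amer. Math. Soc.} 55:132--151, 1944.

\bibitem{rst} L. Gao, G. Lin and W. Zhu. Deformation robust roto-scale-translation equivariant CNNs. arXiv:2111.10978, 2021.

\bibitem{gt} M. Getter and S. I. Trapasso. The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds. arXiv:2607.21578, 2026.

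\bibitem{lie} N. Gruver, M. Finzi, M. Goldblum and A. G. Wilson. The Lie derivative for measuring learned equivariance. \emph{ICLR}, 2023. arXiv:2210.02984.

\bibitem{mallat} S. Mallat. Group invariant scattering. \emph{Comm. Pure Appl. Math.} 65:1331--1398, 2012.

\bibitem{mccann} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128:153--179, 1997.

\bibitem{dcf} Q. Qiu, X. Cheng, R. Calderbank and G. Sapiro. DCFNet: Deep neural network with decomposed convolutional filters. \emph{ICML}, 2018. arXiv:1802.04145.

\bibitem{sc} W. Zhu, Q. Qiu, R. Calderbank, G. Sapiro and X. Cheng. Scaling-translation-equivariant networks with decomposed convolutional filters. arXiv:1909.11193, 2019.

\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:young}]
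Let $g=\|G\|_1$. The scalar Young inequality and Cauchy--Schwarz give
\[
\|(G\star x)(\cdot,\lambda)\|_2^2
\le\Big(\sum_{\lambda'}g_{\lambda',\lambda}\|x(\cdot,\lambda')\|_2\Big)^2
\le N(g)\sum_{\lambda'}g_{\lambda',\lambda}\|x(\cdot,\lambda')\|_2^2 .
\]
Sum over $\lambda$, use $\sum_\lambda g_{\lambda',\lambda}\le N(g)M/M'$, and divide by $M|\Omega|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:parts}]
By the triangle inequality it suffices to treat one filter. Fix $(t,u)$ and put $h(v)=\xi_t(u+v)-\xi_t(u)$. As $W$ has compact support, we may differentiate under the integral and then integrate by parts:
\begin{equation}\label{eq:parts}
\begin{split}
\T(W\star f_t)(u)-(W\star\T f_t)(u)
&=\int W(v)\,h(v)\cdot\nabla f_t(u+v)\,dv\\
&=-\int\big(h\cdot\nabla W+W\dv h\big)(v)\,f_t(u+v)\,dv .
\end{split}
\end{equation}
By \eqref{eq:chain}, $|h(v)|\le\frac54\eps|v|$ and $|\dv h|\le2\cdot\frac54\eps$, which gives the claim.
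\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cnn}]
Suppose first that $x$ and $\sigma$ are $C^1$. Let $x_t=x\circ\rho_1\circ\rho_t^{-1}$, so that $x_0=D_\tau x$ and $x_1=x$. Since $x_t\circ\rho_t=x\circ\rho_1$ for all $t$, \eqref{eq:chain} and \eqref{eq:cov} give
\[
\T x_t=0,\qquad \|x_t\|\le\tfrac65\cdot\tfrac54\|x\|=\tfrac32\|x\| .
\]

Consider the centered features $y_t^{(l)}=x^{(l)}[x_t]-x^{(l)}[0]$. Each layer maps signals constant in $u$ to signals constant in $u$. Hence, writing $W=W^{(l)}$, the quantity $\beta=W\star x^{(l-1)}[0]+b^{(l)}$ is independent of $(t,u)$, and
\[
y_t^{(0)}=x_t,\qquad y_t^{(l)}=\sigma\big(W\star y_t^{(l-1)}+\beta\big)-\sigma(\beta).
\]
By induction these functions are $C^1$ in $(t,u)$. From $|\sigma'|\le1$, the identity $\nabla(W\star f)=-(\nabla W)\star f$, and Lemma \ref{lem:parts}, we get the pointwise bounds
\begin{align*}
|y_t^{(l)}|&\le|W|\star|y_t^{(l-1)}|,\\
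|\nabla y_t^{(l)}|&\le|\nabla W|\star|y_t^{(l-1)}|,\\
|\T y_t^{(l)}|&\le|W|\star|\T y_t^{(l-1)}|+\tfrac54\eps\big(|v||\nabla W|+2|W|\big)\star|y_t^{(l-1)}| .
\end{align*}
Take norms, using Lemma \ref{lem:young} and (A2). The first line gives $\|y_t^{(l)}\|\le\frac32q^l\|x\|$. Since $C_l+2B_l\le3$ and $\frac54\cdot3\cdot\frac32<6$, the third line gives
\[
\|\T y_t^{(l)}\|\le q\,\|\T y_t^{(l-1)}\|+6\eps\,q^{l-1}\|x\|,\qquad \T y_t^{(0)}=0 .
\]
Solving this recursion, and using the second line at $l=L$, we find
\begin{equation}\label{eq:two}
\|\T y_t^{(L)}\|\le6L\eps\,q^{L-1}\|x\|,\qquad
\|\nabla y_t^{(L)}\|\le\tfrac32D_L\,q^{L-1}\|x\| .
\end{equation}

Now integrate in $t$. The constant signal $x^{(L)}[0]$ cancels in both differences, so
\begin{align*}
D_\tau x^{(L)}[x]-x^{(L)}[D_\tau x]
&=y_1^{(L)}\circ\rho_1-y_0^{(L)}\circ\rho_0
=\int_0^1\big(\T y_t^{(L)}\big)\circ\rho_t\,dt,\\
x^{(L)}[x]-x^{(L)}[D_\tau x]
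&=y_1^{(L)}-y_0^{(L)}
=\int_0^1\big(\T y_t^{(L)}+\xi_t\cdot\nabla y_t^{(L)}\big)\,dt .
\end{align*}
Apply Minkowski's inequality and \eqref{eq:two}. The first identity gives (a), by \eqref{eq:cov} and $\frac54\cdot6<8$. The second gives (b), since $|\xi_t|\le|\tau|_\infty$.

For general $x$ and $\sigma$, choose $C^1$ inputs $z_n\to x$ in $L^2$, and let $\sigma_n(s)=n\int_s^{s+1/n}\sigma$. Then $\sigma_n$ is $C^1$, satisfies (A1), and obeys $|\sigma_n(s')-\sigma(s)|\le|s'-s|+\frac1n$. By \eqref{eq:cov}, $D_\tau z_n\to D_\tau x$ in $L^2$ as well. Feed either sequence to the network with nonlinearity $\sigma_n$. The first layer converges uniformly because its filters are in $L^2$, and each later layer does so because its filters are in $L^1$. Fatou's lemma carries (a) and (b) to the limit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fb}]
Write one filter as $W(v)=2^{-2j}w(2^{-j}v)$, where $j=j_l$ and $w=\sum_ka_k\psi_k$. Green's identity gives $\int\nabla\psi_k\cdot\nabla\psi_{k'}=\pi\mu_k\delta_{k,k'}$, so $\|\nabla w\|_2=\sqrt\pi\|a\|_{FB}$. Using in turn $\dv v=2$, the support of $W$, rescaling, and Cauchy--Schwarz on the unit disk,
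\[
2\|W\|_1=-\int v\cdot\nabla|W|\,dv
\le\big\||v||\nabla W|\big\|_1
\le2^j\|\nabla W\|_1
=\|\nabla w\|_1
\le\pi\|a\|_{FB}.
\]
The claim follows because $N$ is homogeneous and nondecreasing in each entry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:fb} and (A2'), assumption (A2) holds with $q=\frac12$, and $D_L\le2^{-j_L}$. Apply Proposition \ref{prop:cnn}.
\end{proof}

\end{document}
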